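# Replica symmetry and the cavity formula for ferromagnetic spin models on locally tree-like hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ferromagnets with multi-spin interactions of bounded order and strength on locally tree-like hypergraphs, deterministic or random. We prove that the cavity formula for the pressure holds on an interval of temperatures whenever a local form of replica symmetry holds there: after an interaction is removed, the spins it joined decorrelate on average. For Ising spins with couplings and fields bounded away from zero, the two properties are equivalent. We deduce the cavity formula at all temperatures in three locally tree-like settings: independent interactions on any geometry with bounded mean degrees and vanishing codegrees; configuration models; and arbitrary hypergraphs with spins in a finite field of at least three elements and uniformly random coefficients. The first setting contains the mixed $p$-spin ferromagnet on the Erdős–Rényi hypergraph, whose replica symmetric formula was left open by Barbier, Chan and Macris.

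## 1 Introduction

The cavity method starts from a hypothesis, replica symmetry, under which the spins around a small hole in a sparse graph are nearly independent. It ends with a prediction: the pressure is the largest value of the Bethe functional among the solutions of the cavity equations. It is not hard to pass from the hypothesis to the equations. The difficulty is to obtain the pressure when there are several solutions, because integrating a derivative does not locate a first-order transition. Ferromagnets with interactions of order at least three are expected to have such transitions [2].

Barbier, Chan and Macris [1] proved that all multi-overlaps $Q_k=n^{-1}\sum_i\sigma_i^{(1)}\cdots\sigma_i^{(k)}$ of a suitably perturbed random ferromagnet concentrate. They allow independent couplings on an arbitrary geometry. They left open both the general implication from replica symmetry to the cavity formula, and the formula itself for the dilute $p$-spin ferromagnet.

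For pair interactions the formula is known for the Ising model on locally tree-like graphs [3], and for Potts and random-cluster models on regular ones [4, 5]. For Poisson and regular random factor graphs, Coja-Oghlan and Perkins [6] derive the cavity equations from asymptotic independence and relate the pressure to the Bethe functional of the true messages. Their argument uses the symmetry of the ensemble and does not say which solution is selected. At zero temperature the problem becomes that of the rank of a sparse matrix, solved for configuration models in [7] and for real boundary matrices of random complexes in [8]. The recent proof of the Mézard–Parisi formula for diluted spin glasses [9] uses the Franz–Leone bound, whose sign condition fails for ferromagnets.

In this contribution we prove the implication for every locally tree-like ferromagnet of bounded order and strength, with replica symmetry in the local sense of Section 2. No randomness of the hypergraph is needed. For Ising spins with couplings and fields bounded below we also prove the converse. We then establish the formula unconditionally for three classes of models. We do not claim that it holds for Ising spins on every locally tree-like hypergraph.

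The proof uses the random-cluster representation, which weights a set of interactions by its number of linear dependencies. Some dependencies are forced by counting, and the others are accidents of the coefficients. Replica symmetry makes the accidents negligible. The model without accidents has a pressure that depends only on the local limit, so it can be computed on a large random covering graph.

Section 2 states the results. The equivalence is proved in Section 3 and the applications in Section 4. The appendix identifies the limit for Poisson degrees.

## 2 Ferromagnetic spin models and the cavity formula

Fix a prime power $q$, an integer $p\ge2$ and a constant $K\geq 1$. Put $\theta=q-1$ and $\chi(u)=q\mathbb 1(u=0)-1$ for $u\in\mathbb F_q$. An *interaction* $a$ is a vector $\ell_a\in\mathbb F_q^n$ whose support $X_a$ satisfies $2\le|X_a|\le p$. We consider
$$
\mathcal H(\xi)=-\sum_aJ_a\chi(\ell_a\cdot\xi)-\sum_{i=1}^nh_i\chi(\xi_i),\qquad \xi\in\mathbb F_q^n,\quad J_a,h_i\in[0,K].
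$$
For $q=2$ and $\sigma_i=(-1)^{\xi_i}$ this is the Ising Hamiltonian $-\sum_aJ_a\sigma_{X_a}-\sum_ih_i\sigma_i$, where $\sigma_X=\prod_{i\in X}\sigma_i$.

The *factor graph* $G=G_n$ has a node for each spin and each interaction, and an edge $(a,i)$ whenever $i\in X_a$. Its nodes are marked by $h_i$ and $J_a$. The coefficients of $\ell_a$ are not marks. The model may be random, and $\mathbb E$ averages over its randomness.

**Condition 1.** *Rooted at a uniform spin, $G_n$ converges in distribution, in the local topology, to a random marked tree. The degree of the root is uniformly integrable.*

We have $e^{b\chi}=c(b)(1+t(b)\chi)$, where $c(b)=(e^{\theta b}+\theta e^{-b})/q$ and $t(b)=(e^{qb}-1)/(e^{qb}+\theta)$. For $q=2$ these are $\cosh b$ and $\tanh b$. At inverse temperature $\beta$ set $t_a=t(\beta J_a)$ and $t_i=t(\beta h_i)$. The pressure is
$$
P_n=\frac1n\ln\sum_\xi e^{-\beta\mathcal H(\xi)}=P_n^0+\frac1n\ln Z,\qquad 
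Z=q^{-n}\sum_\xi\prod_a\big(1+t_a\chi(\ell_a\cdot\xi)\big)\prod_i\big(1+t_i\chi(\xi_i)\big),
$$
where $P_n^0=\ln q+n^{-1}\big(\sum_a\ln c(\beta J_a)+\sum_i\ln c(\beta h_i)\big)$.

A family of *messages* $z=(x,y)$ assigns $x_{i\to a},y_{a\to i}\in[0,1]$ to each edge. Define the commutative and associative operation $\oplus$ on $[0,1]$ by
$$
(1+x\chi)(1+y\chi)=(1+\theta xy)\big(1+(x\oplus y)\chi\big). \tag{1}
$$
The cavity equations are $Tz=z$, where $T$ is the nondecreasing map
$$
(Tz)_{i\to a}=t_i\oplus\bigoplus_{b\ni i,\,b\ne a}y_{b\to i},\qquad (Tz)_{a\to i}=t_a\prod_{j\in X_a\setminus i}x_{j\to a}.
$$
With $\psi(x,y)=\ln(1+\theta xy)$, the Bethe functional is
$$
B(z)=\sum_iL_i+\sum_aL_a-\sum_{(a,i)}\psi(x_{i\to a},y_{a\to i}),
$$
$$
L_i=\ln\Big[\frac1q\sum_{u\in\mathbb F_q}(1+t_i\chi(u))\prod_{a\ni i}(1+y_{a\to i}\chi(u))\Big],\qquad L_a=\ln\Big(1+\theta t_a\prod_{i\in X_a}x_{i\to a}\Big).
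$$
Let $B^*$ be the maximum of $B$ over the nonempty compact set of fixed points, and let $P_n^{\rm cav}=P_n^0+B^*/n$. We say that *the cavity formula holds* if $\mathbb E|P_n-P_n^{\rm cav}|\to0$.

Let $\langle-\rangle_{\setminus a}$ be the Gibbs average with $a$ removed, and put $M_a(\ell)=\theta^{-1}\langle\chi(\ell\cdot\xi)\rangle_{\setminus a}$. Write $\mathbf e_i$ for the $i$-th basis vector and $\ell_{a\setminus i}$ for $\ell_a$ with its $i$-th coefficient set to zero. Our measure of replica symmetry is
$$
R_{a,i}=M_a(\ell_a)-M_a(\mathbf e_i)M_a(\ell_{a\setminus i}),\qquad \mathcal R_n(\beta)=\frac1n\,\mathbb E\sum_{(a,i)}R_{a,i}.
$$
For Ising spins, $R_{a,i}=\langle\sigma_{X_a}\rangle_{\setminus a}-\langle\sigma_i\rangle_{\setminus a}\langle\sigma_{X_a\setminus i}\rangle_{\setminus a}$, which is nonnegative by the Griffiths–Kelly–Sherman (GKS) inequalities.

**Theorem 1 (Replica symmetry and the cavity formula).** *Assume Condition 1. For every $\beta>0$ we have $P_n\ge P_n^{\rm cav}$, and $\mathbb EP_n^{\rm cav}$ has a limit that depends only on $q$, $\beta$ and the law of the limiting tree. Let $I=[\underline\beta,\bar\beta]$ with $0<\underline\beta<\bar\beta<\infty$.*

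*(a) If $\int_I\mathcal R_n(\beta)\,d\beta\to0$, the cavity formula holds at every $\beta\in I$.*

*(b) Suppose that $q=2$ and that all couplings and fields lie in $[1/K,K]$. If the cavity formula holds at every $\beta\in I$, then $\int_I\mathcal R_n(\beta)\,d\beta\to0$.*

**Remark.** For the Erdős–Rényi Ising model with $\gamma n$ interactions of order $p$ on average,
$$
\mathcal R_n=p\gamma\,\mathbb E\big[\langle Q_1^p\rangle-\langle Q_1\rangle\langle Q_1^{p-1}\rangle\big]+o(1).
$$
The hypothesis of (a) is then a thermal concentration statement of the kind studied in [1]. On a general geometry the global overlaps carry no such information. Taking many disjoint copies of any model makes them concentrate, and changes none of $P_n$, $P_n^{\rm cav}$, $\mathcal R_n$.

**Theorem 2 (Cavity formula at all temperatures).** *Assume Condition 1. The cavity formula holds for every $\beta>0$ in each of the following cases. Zero fields are allowed.*

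*(i) Independent interactions. The fields are given. Each interaction $a$ in a given list is present with probability $w_a$, and the pairs (presence of $a$, $J_a$) are independent. For some constant $D$,*
$$
\max_i\sum_{a:\,i\in X_a}w_a\le D,\qquad \delta_n:=\max_{i\ne j}\sum_{a:\,i,j\in X_a}w_a\to0 .
$$

*(ii) Configuration models. The spins have given fields and given, uniformly integrable, numbers of half-edges. The interactions have given couplings and slots, with a nonzero coefficient on each slot. Half-edges and slots are matched uniformly, and interactions containing a repeated spin are discarded.*

*(iii) Random coefficients. We have $q\ge3$, the graphs $G_n$ are arbitrary, and given $G_n$ the nonzero coefficients of the $\ell_a$ are independent and uniform in $\mathbb F_q^*$.*

For homogeneous geometries the limit takes its familiar form. Fix $H\ge0$ and $\gamma_k,J_k\ge0$ for $2\le k\le p$. Given a law $\pi$ on $[0,1]$, let $m_1,m_2,\dots$ be i.i.d. with law $\pi$. Let $(Y_l)$ be a Poisson process with intensity $\sum_kk\gamma_k\,{\rm Law}(m_1\cdots m_{k-1}\tanh J_k)$. Let $\mathcal T_H\pi$ be the law of $\tanh(H+\sum_l\operatorname{artanh}Y_l)$, and set
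$$
\mathcal P_H(\pi)=\mathbb E\ln\Big[e^H\prod_l(1+Y_l)+e^{-H}\prod_l(1-Y_l)\Big]+\sum_k\gamma_k\Big[\ln\cosh J_k-(k-1)\,\mathbb E\ln(1+m_1\cdots m_k\tanh J_k)\Big].
$$

**Theorem 3 (Replica symmetric formula).** *In case (i), take $q=2$, $\beta=1$, $h_i=H$ and $J_a=J_{|X_a|}$. Suppose that $\sum_{a:\,i\in X_a,|X_a|=k}w_a\to k\gamma_k$ for each $k$, uniformly in $i$. Then*
$$
\lim_{n\to\infty}\mathbb EP_n=\max_{\pi=\mathcal T_H\pi}\mathcal P_H(\pi).
$$

**Example.** Taking every $k$-set with probability $\gamma_kn/\binom nk$ gives the mixed $p$-spin ferromagnet of [1]. Now place the spins on the edges of the complete graph $K_N$, and keep each triangle as an interaction with probability $3\gamma_3/N$. This is Ising gauge theory on the Linial–Meshulam complex. It has the same limiting pressure as the Erdős–Rényi $3$-spin model.

## 3 Proof of the equivalence

### 3.1 Preliminary remarks

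We call interactions and fields *terms*. The field at $i$ has vector $\mathbf e_i$ and support $\{i\}$. For a set $A$ of terms let $W=W(A)$ be the span of their vectors, and let $\kappa(A)=|A|-\dim W(A)$. Expanding $1+t\chi=(1-t)+qt\mathbb 1(\,\cdot=0)$ gives the random-cluster representation
$$
Z=\sum_Aq^{\kappa(A)}\prod_{a\in A}t_a\prod_{a\notin A}(1-t_a). \tag{2}
$$
Let $\phi$ be the corresponding law of $A$. Given $A$, the spins are uniform on $W^\perp$. Hence $\theta^{-1}\langle\chi(\ell\cdot\xi)\rangle=\phi(\ell\in W)$. A spin $i$ is *frozen* if $\mathbf e_i\in W$. To *pin* it is to set $t_i=1$.

Formula (2) makes sense for any $t_a\in[0,1]$ and for vectors over any field. Since $\kappa$ is supermodular, $\phi$ satisfies the FKG and Ahlswede–Daykin inequalities, and it increases stochastically with each $t_a$ [10, 11]. Sampling the terms in a fixed order from common uniform variables couples all values of $t$ monotonically. Also, $Z$ is affine in $t_a$ with $Z|_{t_a=1}/Z|_{t_a=0}\in[1,q]$, so
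$$
0\le\partial_{t_a}\ln Z\le\theta. \tag{3}
$$

For a set $F$ of spins let $A_F=\{a\in A:X_a\subset F\}$, and define
$$
\kappa^\circ(A)=\max_F\big(|A_F|-|F|\big)\le\kappa(A).
$$
The *generic partition function* $Z^\circ\le Z$ is (2) with $\kappa^\circ$ in place of $\kappa$. A matrix with algebraically independent nonzero entries has rank equal to the size of a largest matching. By König's theorem, $Z^\circ$ is therefore an instance of (2), over a field of rational functions.

**Lemma 4 (Sprinkling).** *Let all couplings and fields lie in $[1/K,K]$, and let $0<\epsilon<\underline\beta$. There is $\eta=\eta(\epsilon,I,K,q)>0$ with the following property. Let $S$ contain each term independently with probability at most $\eta$. Let $\phi^{S,0}$ and $\phi^{S,1}$ be the measure at $\beta\in I$ with $t$ set to $0$, respectively $1$, on $S$. Then every increasing event $\mathcal A$ satisfies*
$$
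\phi_{\beta-\epsilon}(\mathcal A)\le\mathbb E_S\phi^{S,0}(\mathcal A)\le\mathbb E_S\phi^{S,1}(\mathcal A)\le\phi_{\beta+\epsilon}(\mathcal A).
$$

*Proof.* As a function of a single parameter $t$, we have $\phi(\mathcal A)=f_0+g(t)(f_1-f_0)$. Here $f_1\ge f_0$, and $g(t)=\rho t/(1-t+\rho t)$ for some $\rho\in[1,q]$. Thus $g'\ge1/q$. Choose $\eta$ so that changing $\beta$ by $\epsilon$ changes every $t_a$ by at least $q\eta$, and hence $g$ by at least $\eta$. Resetting $t$ with probability at most $\eta$ changes the mean of $g$ by at most $\eta$. Apply this comparison to one term at a time. ∎

The error produced by this lemma is $\omega(\ell)=\phi_{\beta+\epsilon}(\ell\in W)-\phi_{\beta-\epsilon}(\ell\in W)\geq0$. We write $\omega_a(\ell)$ for the same quantity with $a$ removed. A change of variable gives
$$
\int_I\omega(\ell)\,d\beta\le2\epsilon,\qquad\int_I\omega_a(\ell)\,d\beta\le2\epsilon. \tag{4}
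$$

Next, index the messages by directed edges $d$, and let $\bar d$ be the reverse of $d$. Note that $0\le\partial_1\partial_2\psi\le\theta$.

**Lemma 5 (A monotonicity property).** *Suppose that $z'\ge z$ or $z'\le z$, and that they differ in at most one direction on each edge. Then*
$$
B(z')-B(z)\ge\sum_d\int_{z_d}^{z'_d}dx\int_{z_{\bar d}}^{(Tz)_{\bar d}}dy\;\partial_1\partial_2\psi(x,y). \tag{5}
$$
*Consequently, $Tz\ge z$ implies $B(z)\le B^*$.*

*Proof.* If $d$ points to the node $v$, then $L_v(z)-\psi(z_d,(Tz)_{\bar d})$ does not depend on $z_d$. Change the messages entering $v$ one at a time. Each step changes $L_v$ by $\psi(z'_d,\zeta)-\psi(z_d,\zeta)$, where $\zeta$ is the current outgoing message. Monotonicity of $T$ gives $(\zeta-(Tz)_{\bar d})(z'_d-z_d)\geq0$. So the change is at least its value at $\zeta=(Tz)_{\bar d}$. Summing and subtracting the edge terms gives (5).

If $Tz\ge z$, alternately replace all $x$ and all $y$ by their images under $T$. This preserves $Tz\ge z$ and, by (5), does not decrease $B$. The messages increase to a fixed point. ∎

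### 3.2 Lower bound on the pressure

Ruozzi proved the Bethe lower bound for log-supermodular models [12], and considered linear codes in [13]. We need a version for approximate fixed points and give a direct proof. It treats one edge at a time, as in [14], and chooses the fields adaptively, in the spirit of [15].

**Proposition 6 (Lower bound).** *Over any field and for all messages $z$, we have $\ln Z\ge B(z)-\theta\|Tz-z\|_1$. In particular $\ln Z\ge\ln Z^\circ\ge B^*$.*

*Proof.* To *cut* an edge $(a,i)$, replace $i$ in $\ell_a$ by a new spin $i'$. Add a field term with parameter $x$ at $i'$ and one with parameter $y$ at $i$. Call the resulting partition function $Z(x,y)$.

At $x=y=0$, consider $W\cap{\rm span}(\mathbf e_i,\mathbf e_{i'})$. Let $P_{00},P_{10},P_{01},P_{11}$ be the probabilities that it is, respectively, zero, the line of $\mathbf e_i$, the line of $\mathbf e_{i'}$, or the whole plane. Let $P_*$ be the probability that it is another line. Then
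$$
\frac{Z(x,y)}{Z(0,0)}=P_{00}+P_{10}(1+\theta y)+P_{01}(1+\theta x)+P_{11}(1+\theta x)(1+\theta y)+P_*(1+\theta xy).
$$
Adding the term $\mathbf e_i-\mathbf e_{i'}$ with parameter $1$ restores the uncut model, so $Z\ge(1+\theta P_{11})Z(0,0)$. It follows that $(1+\theta xy)Z-Z(x,y)\ge\theta Z(0,0)\Delta(x,y)$, where
$$
\Delta(x,y)=P_{00}xy-P_{10}(1-x)y-P_{01}x(1-y)+P_{11}(1-x)(1-y).
$$
The union of configurations of types $10$ and $01$ has type $11$, and their intersection has type $00$. The Ahlswede–Daykin inequality thus gives $P_{10}P_{01}\le P_{00}P_{11}$, whence
$$
P_{11}\Delta(x,y)\ge\Delta(0,y)\Delta(x,0).
$$
So at least one pair $(x',y')\in\{(x,y),(0,y),(x,0)\}$ has $\Delta(x',y')\ge0$. For this pair,
$$
\ln Z\ge\ln Z(x',y')-\psi(x',y'). \tag{6}
$$

Cut all edges in any order, applying (6) each time with the two messages of $z$ on that edge. The final system is a disjoint union with partition function $\exp\sum_vL_v(z')$. Hence $\ln Z\ge B(z')$, where $z'$ is $z$ with at most one message per edge set to zero. Now apply (5). ∎

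### 3.3 Upper bound on the pressure

The proof has three steps. We first replace $Z$ by $Z^\circ$. We then show that the generic pressure depends only on the local limit. Finally we bound it on covering graphs.

#### Step 1: Removing the accidental dependencies

Define $r_{a,i}=\phi_{\setminus a}(\ell_a\in W,\ \mathbf e_i\notin W)$. By FKG,
$$
r_{a,i}=\phi_{\setminus a}(\ell_a\in W)-\phi_{\setminus a}(\mathbf e_i\in W,\ \ell_{a\setminus i}\in W)\le R_{a,i}. \tag{7}
$$

**Proposition 7 (Reduction to the generic model).** *Assume Condition 1 and*
$$
\frac1n\int_Id\beta\;\mathbb E\sum_{(a,i)}r_{a,i}\to0. \tag{8}
$$
*Then $n^{-1}\mathbb E\ln(Z/Z^\circ)\to0$ for every $\beta\in I$.*

Comparing a rank with the generic rank through dependent rows and free columns is an idea that also appears in Geelen's work on matrix completion [16].

*Proof.* Fix a configuration $A$ and an integer $L$, and let $F$ be the set of frozen spins. Every $a\in A\setminus A_F$ contains at least two unfrozen spins, since a single one would be frozen by $a$.

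Call $a\in A$ a *coloop* if $\ell_a\notin W(A\setminus a)$. Call $a\in A\setminus A_F$ *accidental* if it is not a coloop. An interaction is *bad* if its ball of radius $2L$ in $G$ contains a cycle or an accidental interaction. Let $A_0$ be the set of elements of $A\setminus A_F$ that are not bad. They are all coloops.

For $j\in F$ put $\mathcal E_j=\{a\in A:\mathbf e_j\notin W(A\setminus a)\}$. We claim that
$$
|\mathcal E_j|\le L\quad\Longrightarrow\quad\mathbf e_j\in W(A\setminus A_0).
$$
Write $\mathbf e_j=\sum_{a\in A}c_a\ell_a$. A coloop with $c_a\ne0$ belongs to $\mathcal E_j$. Suppose that $c_a\ne0$ for some $a\in A_0$. An unfrozen spin of $a$ must cancel in the sum, so it belongs to another $a'$ with $c_{a'}\ne0$. In turn $a'$ contains a second unfrozen spin. Continuing in this way produces a non-backtracking walk. Since $a$ is not bad, the first $L+1$ interactions of the walk are distinct and none is accidental. They all lie in $\mathcal E_j$, a contradiction. This proves the claim.

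Therefore $\dim W(A)=|A_0|+\dim W(A\setminus A_0)\ge|A_0|+|F|-L^{-1}\sum_{j\in F}|\mathcal E_j|$, and so
$$
\kappa(A)-\kappa^\circ(A)\le\#\{\text{bad interactions}\}+\frac1L\sum_{j\in F}|\mathcal E_j|. \tag{9}
$$

We average (9) over $\phi$, the disorder and $\beta\in I$. The probability that $a$ is accidental is at most $q\sum_ir_{a,i}$. So by (8) there are $o(n)$ accidental interactions on average. Each makes at most $M$ interactions bad among those whose $4L$-ball has at most $M$ nodes. By Condition 1, the density of the remaining interactions is uniformly small for large $M$, and only $o(n)$ interactions are near a short cycle. The first term of (9) therefore contributes $o(n)$.

For the second term, the law of $A\setminus a$ given $a\in A$ dominates its law given $a\notin A$. Hence
$$
{\rm Cov}_\phi\big(\mathbb 1(j\in F),\mathbb 1(a\in A)\big)\ge\phi(a\notin A)\,\phi(j\in F,\ a\in\mathcal E_j).
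$$
For every term with $t_a>0$ we have $\phi(a\notin A)\ge e^{-q\beta K}$ and $\frac d{d\beta}\ln\frac{t_a}{1-t_a}\ge1/\beta$. It follows that
$$
\phi\Big(\sum_{j\in F}|\mathcal E_j|\Big)\le\bar\beta e^{q\bar\beta K}\frac d{d\beta}\phi(|F|).
$$
The integral over $I$ is at most $\bar\beta e^{q\bar\beta K}n$.

Jensen's inequality gives $\ln(Z/Z^\circ)\le\phi(\kappa-\kappa^\circ)\ln q$. Letting $n\to\infty$ and then $L\to\infty$, we obtain $\int_In^{-1}\mathbb E\ln(Z/Z^\circ)\,d\beta\to0$. The integrands are nonnegative and, by (3), uniformly Lipschitz in $\beta$. They therefore tend to zero at every point. ∎

#### Step 2: Locality of the generic pressure

In this step the number $|G|$ of spins may be random. We combine the chain rule for entropy in a random order, used for Gibbs measures in [17], with Lovász's threshold rounding [18].

**Proposition 8 (Locality).** *If $G_n$ and $G_n'$ satisfy Condition 1 with the same limit, then $\mathbb E[|G_n|^{-1}\ln Z^\circ(G_n)]$ and $\mathbb E[|G'_n|^{-1}\ln Z^\circ(G'_n)]$ converge to the same number $\Psi$.*

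*Proof.* By (3) we may round the parameters $t_a$ to a fine finite grid whose cell boundaries are not atoms of the limit. We view each field term as an extra node attached to its spin.

Give each term independent uniform labels $\tau_a,U_a\in[0,1]$. A *strategy* consists of variables $u_a\in[0,1]$ and $f_i\in\{0,1\}$ depending on the labelled graph, such that $u_a$ does not depend on those $U_b$ with $\tau_b\ge\tau_a$. Its value is
$$
\mathcal V=\mathbb E_{\tau,U}\Big[\ln q\,\Big(\sum_a\mathbb 1(U_a\le u_a)\prod_{i\in X_a}f_i-\sum_if_i\Big)-\sum_a\mathsf D(u_a\|t_a)\Big],
$$
where $\mathsf D$ is the relative entropy of Bernoulli laws.

Given $\tau$, the set $A=\{a:U_a\le u_a\}$ has relative entropy at most $\mathbb E_U\sum_a\mathsf D(u_a\|t_a)$ with respect to the product law with parameters $t_a$. This follows from the chain rule and convexity. The Gibbs variational principle then gives $\mathcal V\le\ln Z^\circ$.

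Equality holds for the following strategy. Let $u_a$ be the conditional probability of $a\in A$ in the generic model, given the states of the earlier terms. Let $f$ be the indicator of a set attaining $\kappa^\circ(A)$. This strategy satisfies $t_a\le u_a\le qt_a$, so $\mathsf D(u_a\|t_a)\le\ln q$.

We now make this optimal strategy on $G=G_n$ local. Root $G$ at a spin, a term or an edge by normalising the measure $\mathbb E|G|^{-1}\sum_{\rm roots}$. Let $\mathcal B_r(v)$ be the isomorphism class of the labelled $r$-ball around $v$, and put
$$
F_r(i)=\mathbb P(f_i=1\mid\mathcal B_r(i)),\qquad r\ge1.
$$
Rooting at an edge of $i$ does not change this conditional probability, because the ball determines the degree. So $F_r(i)$ is a $[0,1]$-valued martingale under the edge-rooted law. For any integer $R$ there is therefore $r<2R$ with $\|F_{r+2}-F_r\|_2^2\le1/R$. At an edge $(a,i)$, the information in $\mathcal B_{r+1}(a)$ lies between that in $\mathcal B_r(i)$ and that in $\mathcal B_{r+2}(i)$. Hence
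$$
\big\|\mathbb P(f_i=1\mid\mathcal B_{r+1}(a))-F_r(i)\big\|_1\le R^{-1/2}. \tag{10}
$$

Take one more uniform variable $V$, shared by the whole graph, and set
$$
\tilde f_i=\mathbb 1(V\le F_r(i)),\qquad\tilde u_a=\sup\{x:\ \mathbb P(u_a\ge x\mid\mathcal B_{r+1}(a))\ge V\}.
$$
Given the graph and $\tau$, the labels $U_b$ with $\tau_b\ge\tau_a$ are independent of $u_a$ and the other labels. The conditional law of $u_a$ does not involve them, so $(\tilde u,\tilde f)$ is a strategy for each $V$.

The variables $\tilde f_i$ and $(\tilde u_a,t_a)$ have the same laws as $f_i$ and $(u_a,t_a)$. Only the products in $\mathcal V$ can therefore change in mean. Given $\mathcal B_{r+1}(a)$, the old product has mean at most
$$
\min\Big\{\mathbb P(U_a\le u_a\mid\mathcal B_{r+1}(a)),\ \min_{i\in X_a}\mathbb P(f_i=1\mid\mathcal B_{r+1}(a))\Big\}.
$$
The new events are nested, so the new product has exactly this mean, with $F_r(i)$ in the inner minimum. By (10), the loss per spin is at most $CR^{-1/2}$, with $C$ independent of $n$.

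Use the same local rule on $G_n'$, with $\tilde u_a=t_a$ and $\tilde f_i=0$ on ball types that never occur in $G_n$. Its value is a sum over terms of a function of the $2R$-ball, bounded by $2\ln q$. By Condition 1, the expected frequencies of these balls in $G_n$ and $G'_n$ differ by $o(1)$ in $\ell^1$. Thus
$$
\mathbb E[|G'_n|^{-1}\ln Z^\circ(G'_n)]\ge\mathbb E[|G_n|^{-1}\ln Z^\circ(G_n)]-CR^{-1/2}-o(1).
$$
Let $R\to\infty$. Applying this to any two subsequences, in both orders, ends the proof. ∎

#### Step 3: A first moment bound on covering graphs

A random $N$-cover $\tilde G$ of $G$ replaces each spin by a vector $\xi_i\in\mathbb F_q^N$. It replaces each interaction by the $N$ coordinates of $\sum_{i\in X_a}\Pi_{a,i}\xi_i$. The $\Pi_{a,i}$ are independent uniform monomial matrices, that is, permutation matrices with arbitrary nonzero entries. Couplings and fields are copied.

Vontobel [19] expressed the Bethe partition function through first moments on covers. We need, in addition, that a fixed point with nonnegative messages dominates.

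**Proposition 9 (Covers).** *For every fixed $G$, $\limsup_{N\to\infty}N^{-1}\ln\mathbb E_\Pi Z(\tilde G)\le B^*$.*

*Proof.* Fix a small $\epsilon>0$ and let $\mu_i=(\theta N)^{-1}\sum_{l\le N}\chi(\xi_{i,l})$. We first show that in every cover, the event $\{\mu_i\ge-\epsilon\text{ for all }i\}$ has Gibbs probability bounded below uniformly in $N$.

Given $A$, the spins are uniform on a subspace. Call two coordinates equivalent if they are nonzero and proportional on it. As long as some class has more than $\gamma N$ members, restrict to the hyperplane where they vanish. This stops after at most $n/\gamma$ steps. On the final subspace inequivalent coordinates are independent, so each $\mu_i$ has nonnegative mean and variance at most $\gamma$. With $\gamma=\epsilon^2/(2n)$, Chebyshev's inequality shows that the event has probability at least $\frac12q^{-n/\gamma}$.

It therefore suffices to bound the contribution of each of the at most $(N+1)^n$ vectors $\mu\ge-\epsilon$. Let $m_i$ be the point of $[0,1-\epsilon]$ nearest to $\mu_i$. On an edge $e=(a,i)$, the vector $\xi'=\Pi_e\xi_i$ is uniform among those with as many zeros as $\xi_i$. The product law with density $\prod_l(1+m_i\chi(\xi'_l))$ is constant on this set. It gives the set mass at least $e^{-N\delta}/(N+1)$, where $\delta\to0$ as $\epsilon\to0$.

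Choose any $x_e,y_e\ge0$ with $x_e\oplus y_e=m_i$. By (1), the density of $\xi'$ with respect to the uniform law is at most
$$
(N+1)e^{N\delta}\prod_{l\le N}\frac{(1+x_e\chi(\xi'_l))(1+y_e\chi(\xi_{i,l}))}{1+\theta x_ey_e}.
$$
Insert this bound on every edge and drop the constraint on $\mu$. Apart from the prefactors, the sum factorises into $e^{NB(x,y)}$. It remains to prove that
$$
\Gamma(m):=\min\{B(x,y):\ x_e,y_e\ge0,\ x_e\oplus y_e=m_e\ \text{ for all }e\}\le B^*
$$
for every family $(m_e)$ in $[0,1-\epsilon]$ indexed by the edges.

The map $\lambda(x)=\ln\frac{1+\theta x}{1-x}$ turns $\oplus$ into addition. In the coordinates $u_e=\lambda(x_e)$, $v_e=\lambda(y_e)$ and $s_e=u_e+v_e$,
$$
B=\Lambda(u,v)-\sum_e\ln(e^{s_e}+\theta).
$$
Up to a constant, $\Lambda$ is a sum of log-partition functions of single nodes, in which $u_e$ or $v_e$ multiplies the indicator that a spin is zero. Hence $\Lambda$ is convex. Let $\hat u,\hat v\ge0$ be the coordinates of $Tz$, and let $\rho(s)=e^s/(e^s+\theta)$. Then
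$$
\partial_{u_e}\Lambda=\rho(u_e+\hat v_e),\qquad\partial_{v_e}\Lambda=\rho(\hat u_e+v_e).
$$

Take $m$ maximising the continuous function $\Gamma$, and $z$ attaining $\Gamma(m)$. Suppose that $\hat u_e<u_e$ for some $e$. Then $u_e>0$, so minimality gives $\partial_{u_e}\Lambda\le\partial_{v_e}\Lambda<\rho(s_e)$. Thus $\hat v_e<v_e$, so also $v_e>0$. The two derivatives therefore have a common value $\rho_0<\rho(s_e)$.

Now lower $s_e$ by a small $\zeta>0$, and bound $\Lambda$ below by its tangent plane at $z$. The other edges contribute nonnegative amounts, by minimality. So the constrained minimum of $\Lambda$ drops by at most $\zeta\rho_0$, and $\Gamma$ increases by at least $\zeta(\rho(s_e)-\rho_0)+o(\zeta)$. This contradicts maximality.

The case $\hat v_e<v_e$ is symmetric. Hence $Tz\ge z$, and Lemma 5 gives $\Gamma(m)\le B^*$. ∎

### 3.4 Proof of Theorem 1

By Proposition 9, each realisation of $G_n$ has a cover $\tilde G_n$, of some degree $N$, with $N^{-1}\ln Z^\circ(\tilde G_n)\le B^*+1$. Balls that are trees lift isomorphically, so $\tilde G_n$ satisfies Condition 1 with the same limit. Proposition 8 gives $\Psi\le\liminf\mathbb EB^*/n$. Together with Proposition 6, this yields
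$$
\frac1n\mathbb EB^*\to\Psi,\qquad\frac1n\mathbb E|\ln Z^\circ-B^*|\to0. \tag{11}
$$
Since $\mathbb EP_n^0$ converges by Condition 1, the opening assertions follow. Part (a) follows from (7), Proposition 7 and (11).

For (b) we keep the gain in (6). When $q=2$, put $\alpha=\langle\sigma_i\rangle$ and $\alpha'=\langle\sigma_{i'}\rangle$ in the cut system with $x=y=0$. Summing over $\sigma_{i'}$ shows that the covariance of these two spins is $t_aR_{a,i}$. A direct expansion gives
$$
(1+xy)Z-Z(x,y)=Z(0,0)\big[(x-\alpha)(y-\alpha')+t_aR_{a,i}\big].
$$
One of the three allowed pairs $(x',y')$ makes the product nonnegative. Since $Z(x',y')\le4Z(0,0)$, inequality (6) then holds with the extra term $t_aR_{a,i}/5$ on the right.

Fix $\epsilon$, the corresponding $\eta$ of Lemma 4, and an integer $M$. Call an interaction *light* if all its spins have degree at most $M$. Mark each edge of each light interaction independently with probability $\eta/M$. Let $S$ be the set of light interactions with all their edges marked. For each $a$ choose $i(a)$ maximising $R_{a,i}$.

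Run the proof of Proposition 6 with an optimal fixed point, cutting the edges $(a,i(a))$, $a\in S$, first. This gives
$$
\ln Z-B^*\ge\frac15\sum_{a\in S}t_aR'_a, \tag{12}
$$
where $R'_a\ge0$ is the value of $R_{a,i(a)}$ just before that edge is cut.

Once the new spin is summed out, an earlier cut at $b$ replaces $b$ by ferromagnetic terms supported in $X_b$. By GKS, the current and the original correlations without $a$ both lie between two bounds. The lower one is obtained by deleting $S$. The upper one is obtained by pinning every spin that has a marked edge outside $a$. The deleted and pinned sets are independent of the event $a\in S$, and Lemma 4 applies to both. Therefore
$$
R_{a,i(a)}\le\mathbb E_S[R'_a\mid a\in S]+2\sum_{Y\subset X_a}\omega_a(\mathbb 1_Y).
$$
For light $a$ we have $\mathbb P(a\in S)\ge(\eta/M)^p$ and $t_a\ge\tanh(\underline\beta/K)$. Sum over light $a$, average, and integrate over $I$. By (12) and the cavity formula, the first terms contribute $o(n)$. By (4), the second terms contribute $O(\epsilon n)$. Uniform integrability makes the other interactions negligible as $M\to\infty$. Letting $\epsilon\to0$ ends the proof. ∎

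## 4 Absence of accidental dependencies: Proof of Theorem 2

By (11) it suffices to show that $\mathbb E\ln(Z/Z^\circ)=o(n)$. By (3) we may raise all couplings and fields to at least a small positive constant, so that Lemma 4 applies. We then verify (8) on an arbitrary interval $I$. Fix $\epsilon$ and the corresponding $\eta$. By (4), it is enough to bound the integrand by $o(1)$ plus a fixed multiple of averages of $\omega$ or $\omega_a$. The first two cases use variants of the pinning argument of [7].

### 4.1 Independent interactions

Each $a$ is absent with probability $1-w_a\ge1/2$ for large $n$. Independence gives
$$
\mathbb E\sum_{(a,i)}r_{a,i}\le2\sum_i\mathbb E\,\phi\big(\mathbb 1(\mathbf e_i\notin W)\,N_i\big),\qquad N_i=\sum_{a:\,i\in X_a}w_a\mathbb 1(\ell_a\in W),
$$
where the last sum runs over the whole list.

If $N_i>\sqrt{\delta_n}$, a greedy choice finds at least $1/(p\sqrt{\delta_n})$ interactions counted in $N_i$ whose sets $X_a\setminus i$ are disjoint. Add each field term to $A$ with probability $\eta$. For large $n$, with probability at least $1/2$ this covers one of these sets and so freezes $i$. The enlarged configuration is dominated by the measure with those spins pinned. Lemma 4 and $N_i\le D$ now give
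$$
\phi\big(\mathbb 1(\mathbf e_i\notin W)N_i\big)\le\sqrt{\delta_n}+2D\,\omega(\mathbf e_i).
$$
This proves (8).

### 4.2 Configuration models

We may assume that there are at least $cn$ interactions for some $c>0$, since (8) is trivial along subsequences with $o(n)$ of them. The largest degree is $o(n)$ by uniform integrability.

Fix a slot of $a$ with coefficient $b$, and write $\ell_a=\ell'+b\mathbf e_i$. Let $S$ contain each other interaction with probability $\eta$, and let $\phi'$ be the measure with $S$ and $a$ removed. By (7), monotonicity and Lemma 4,
$$
r_{a,i}\le\omega_a(\ell_a)+\mathbb E_S\,\phi'(\ell_a\in W,\ \ell'\notin W).
$$
Condition on $S$ and on the partners of all slots outside $S$ except the chosen one. This determines $\phi'$ and $\ell'$. With high probability at least $\eta cn$ half-edges remain, and the partner of the chosen slot is uniform among them.

Sample $A$ from $\phi'$. If $\ell'\notin W$, put $Y=\{j:\ell'+b\mathbf e_j\in W\}$. When $|Y|\le1/\eta$, the probability that $i\in Y$ is $o(1)$. When $|Y|>1/\eta$, adding each field term with probability $\eta$ hits $Y$ with probability at least $1/2$, and this puts $\ell'$ in the span. Lemma 4 therefore gives
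$$
\mathbb E\,r_{a,i}\le\mathbb E\,\omega_a(\ell_a)+2\,\mathbb E\,\omega_a(\ell')+o(1),
$$
uniformly over the slots, where $r_{a,i}=0$ if $a$ is discarded. This proves (8).

### 4.3 Random coefficients

Here there is no geometric randomness to use. We argue through noise sensitivity, in the sense of [20]. Monotonicity makes a dependency stable when a few coefficients are resampled, while gauge invariance makes an accidental one unstable.

Condition on $G$ and $\ell_a$. Suppose that $a$ lies on no cycle with at most $L$ interactions, which holds for all but $o(n)$ interactions on average. Since $q\ge3$, we can choose $\lambda\in\mathbb F_q\setminus\{0,1\}$. Let $\ell_a^\lambda$ be $\ell_a$ with its $i$-th coefficient multiplied by $\lambda$. Sample $A$ from $\phi_{\setminus a}$ by the monotone coupling, with uniform variables $U$, and set
$$
g=\mathbb 1(\ell_a\in W)-\mathbb 1(\ell_a^\lambda\in W).
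$$
If both vectors lie in $W$, so does $\mathbf e_i$. Hence $\mathbb E\,r_{a,i}\le\mathbb Eg^2$.

For fixed $U$, the variable $g$ is a function of the independent vectors $(\ell_b)_{b\ne a}$. Let $\mathcal D$ be a set of fewer than $L$ of these interactions. The component $C$ of $i$ in the hypergraph $\mathcal D$ avoids $X_a\setminus i$. Let $\Theta$ multiply the coordinates in $C$ by $\lambda$, so that $\Theta\ell_a=\ell_a^\lambda$.

Replace $\ell_b$ by $\Theta\ell_b$ for all $b\notin\mathcal D\cup\{a\}$. This preserves their joint law. The map $\Theta$ only rescales the vectors of $\mathcal D$ and of the field terms. So the replacement leaves $\kappa$, and hence $A$, unchanged, and turns $W$ into $\Theta W$. It follows that
$$
\mathbb E[g\mid U,(\ell_b)_{b\in\mathcal D}]=0.
$$
Thus the Hoeffding decomposition of $g$ has no component of order less than $L$.

Let $S$ contain each interaction with probability $\eta$. Let $\bar g$ be the conditional mean of $g$ given $U$, $S$ and $(\ell_b)_{b\notin S}$. A component survives in $\bar g$ only if its index set avoids $S$, so $\mathbb E\bar g^2\le(1-\eta)^L$.

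Define $g^S$ like $g$, with the same $U$ but with $S$ deleted. It is a function of the same variables as $\bar g$. Deletion can only decrease each of the two indicators. By Lemma 4,
$$
\mathbb E(g-\bar g)^2\le\mathbb E(g-g^S)^2\le\mathbb E\,\omega_a(\ell_a)+\mathbb E\,\omega_a(\ell_a^\lambda).
$$
Hence $\int_I\mathbb E\,r_{a,i}\,d\beta\le|I|(1-\eta)^L+4\epsilon$. Let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$. This proves (8) and completes the proof of Theorem 2. ∎

## Appendix A: The Poisson case and proof of Theorem 3

The usual exploration argument shows that the models of Theorem 3 satisfy Condition 1. Indeed, the numbers of new interactions at a spin are asymptotically Poisson, and a bounded exploration closes a cycle with probability $O(\delta_n)$. The limit is the Galton–Watson factor tree with ${\rm Poi}(k\gamma_k)$ new interactions of order $k$ at each spin. By Theorems 1 and 2, all these models have the same limiting pressure $p(H)$.

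### A.1 Lower bound

Let $\pi=\mathcal T_H\pi$. At the spins of a given depth of the tree, place i.i.d. messages with law $\pi$ directed towards the root, and propagate them inwards by $T$. These laws are consistent as the depth grows. Define the outward messages by $T$. The resulting marked tree solves $Tz=z$. It is unimodular, because the branches seen from any node are independent, with laws that do not depend on the position of the root.

Every unimodular random marked tree is a local limit of finite marked graphs [21]. After deleting a vanishing fraction of their nodes, we may take these to be factor graphs satisfying Condition 1. Their messages satisfy $\|Tz-z\|_1=o(n)$ and $P_n^0+B(z)/n\to\mathcal P_H(\pi)$. Proposition 6, applied to $Z^\circ$, and Proposition 8 give $p(H)\ge\mathcal P_H(\pi)$.

### A.2 Upper bound

We use the Aizenman–Sims–Starr scheme [22] for the Erdős–Rényi model. We give each $k$-set a Poisson number of interactions with the same mean, which changes the mean pressure by $o(1)$. Draw the field $H'$ uniformly from $[H+\epsilon,H+2\epsilon]$, with $\epsilon<1/2$, and include it in $\mathbb E$.

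Let $G'$ be $G_{n+1}$ without its last spin, and let $\mu$ be the empirical law of its magnetisations. We recover $G_{n+1}$ by adding a spin with ${\rm Poi}(k\gamma_k)$ interactions of each order $k$. We obtain $G_n$ by adding ${\rm Poi}((k-1)\gamma_k)$ uniform interactions of each order instead.

Theorem 1 of [1] states that $\int dH'\,\langle(Q_k-\langle Q_k\rangle)^2\rangle\le2k/n$ for every realisation of $G'$. This has two consequences.

First, for independent uniform indices, $\langle\sigma_{i_1}\cdots\sigma_{i_r}\rangle-\prod_l\langle\sigma_{i_l}\rangle$ is nonnegative by GKS. Its mean is $\mathbb E[\langle Q_1^r\rangle-\langle Q_1\rangle^r]\to0$. So the spins touched by the added interactions may be treated as independent. Hence
$$
(n+1)\mathbb EP_{n+1}-n\mathbb EP_n=\mathbb E\,\mathcal P_{H'}(\mu)+o(1), \tag{13}
$$
and, given $G'$ and $H'$, the magnetisation of the new spin has asymptotic law $\mathcal T_{H'}\mu$.

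Second, adding the spin tilts the replicated Gibbs measure by a density bounded in terms of its degree. So $\langle Q_k\rangle$, which is the $k$-th moment $\mathsf M_k(\mu)$, changes by $o(1)$ in probability. The empirical law $\mu^+$ of the magnetisations of $G_{n+1}$ is therefore close to $\mu$.

Put $f=\mathsf M_k\circ\mathcal T_{H'}-\mathsf M_k$. Exchangeability of the spins and these two facts give
$$
0=\mathbb E\big[\big(\langle\sigma_{n+1}\rangle^k-\mathsf M_k(\mu^+)\big)f(\mu^+)\big]=\mathbb E f(\mu)^2+o(1).
$$
Every limit law of $(H',\mu)$ is thus supported on pairs with $\mu=\mathcal T_{H'}\mu$. Summing (13) over $n$ gives
$$
\mathbb E\,p(H')\le\sup\{\mathcal P_h(\pi):\ h\in[H+\epsilon,H+2\epsilon],\ \pi=\mathcal T_h\pi\}.
$$
Let $\epsilon\to0$. The function $p$ is Lipschitz, the laws on $[0,1]$ form a compact set, and $\mathcal P$ and $\mathcal T$ are jointly continuous. Hence $p(H)\le\max_{\pi=\mathcal T_H\pi}\mathcal P_H(\pi)$. ∎
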